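# PAC Learnability Is Equivalent to Exact Inversion of Auxiliary-Input Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nanashima (COLT 2020) proved that auxiliary-input one-way functions exist if and only if circuits are hard to learn when the target is drawn from a sampler known to the learner. We remove the sampler and characterize standard, worst-case PAC learning by an inversion problem.

In the non-uniform model, we prove that polynomial-size circuits are PAC learnable if and only if every auxiliary-input function has an efficient *exact* inverter. On every image, such an inverter either reports failure or returns a perfectly uniform preimage. A weak learner gives an exact inverter that needs at most $1+\varepsilon$ attempts on average, for any inverse polynomial $\varepsilon$. Conversely, inverters that rarely answer, but whose answers are roughly uniform on every image, give a learner. The gap between hardness of learning and auxiliary-input one-way functions is therefore the gap between exact and approximate sampling of preimages.

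We also show that learnability is equivalent to errorless approximate counting of preimages, and to pointwise domination of samplable distributions, within a factor $1+\varepsilon$, by distributions with computable next-bit probabilities. An oracle shows that relativizing proofs of our main theorem cannot avoid non-uniformity.

**Keywords:** PAC learning, auxiliary-input primitives, distributional one-way functions, exact sampling.

## 1. Introduction

What could be done with an algorithm that learns every small circuit? The classical answer, going back to Valiant (1984), is that it would break every one-way function. This answer is incomplete, because the ability to invert functions is not known to give a learner back.

Equivalences between learning and inversion have been obtained by relaxing the learning task. Blum et al. (1994) draw both the target and the examples from fixed samplable distributions. Nanashima (2020) allows arbitrary example distributions, but draws the target from a circuit that the learner is shown. In the original model, where both are arbitrary, Xiao (2009) separated hardness of learning from auxiliary-input one-way functions by an oracle. Nanashima characterized that model by a different kind of object: a family of hitting set generators of unbounded polynomial stretch that satisfies a locality condition.

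We keep the original learning model and identify the inversion task that matches it. The task is to sample a uniform preimage with no error on any image, with permission to report failure occasionally.

## 2. Our Results

Unless stated otherwise, learners, inverters and adversaries are families of polynomial-size circuits, which may use fair coins. Their guarantees are required at all sufficiently large lengths. An *inverse polynomial* is a function $1/p$, where $p$ is a polynomial with positive integer values. Logarithms have base two, and $U_k$ is uniform on $\{0,1\}^k$.

We use the weak prediction form of PAC learning, as in Nanashima (2020). By padding, the class $\mathsf{SIZE}[n^2]$ of quadratic-size circuits represents all polynomial-size circuits.

**Definition 1 (PAC learning).** $\mathsf{SIZE}[n^2]$ is *PAC learnable* if there are a learner $L$, a polynomial $m=m(r)\ge1$ and an inverse polynomial $\gamma=\gamma(r)$ with the following property. For every circuit $F:\{0,1\}^r\to\{0,1\}$ of size at most $r^2$, and for $e_1,\dots,e_m,e^*$ drawn independently from any one distribution on $\{0,1\}^r$,
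$$\Pr\big[L\big((e_1,F(e_1)),\dots,(e_m,F(e_m)),e^*\big)=F(e^*)\big]\ge \tfrac12+\gamma .$$

### 2.1. One-Way Functions Corresponding to Hardness of PAC Learning

**Definition 2 (Auxiliary-input functions).** An *auxiliary-input function* (AIF) is a family $f=\{f_z:\{0,1\}^n\to\{0,1\}^\ell\}_{z\in\{0,1\}^*}$ such that $f_z(x)$ is computable from $(z,x)$ in polynomial time. The lengths $n,\ell\ge1$ depend on $N=|z|$ and are polynomially related to it. We write $D_z$ for the distribution of $f_z(U_n)$.

An auxiliary-input one-way function (AIOWF) is an AIF that no efficient algorithm inverts with inverse-polynomial probability for all long $z$. Theorem 5 of Nanashima (2020) states, for uniform algorithms, that AIOWFs exist iff $\mathsf{SIZE}[n^2]$ is not learnable with a *target sampling circuit* (TSC), the sampler mentioned above.

If there are no AIOWFs, preimages can be sampled almost uniformly (Impagliazzo and Luby, 1989). The statistical error is small on average over $y\sim D_z$. On a particular $y$, however, the output may be far from uniform, and the inverter gives no warning. The next definition forbids this.

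**Definition 3 (Errorless and exact inverters).** An *inverter* for $f$ is a circuit family $I$ with $I(z,y)\in f_z^{-1}(y)\cup\{\bot\}$ for every $y$ in the image of $f_z$. Let $\operatorname{succ}_z(y)=\Pr[I(z,y)\ne\bot]$.

- $I$ is *errorless* if, for every such $y$ with $\operatorname{succ}_z(y)>0$, its output conditioned on not being $\bot$ is within statistical distance $1/2$ of uniform on $f_z^{-1}(y)$.
- $I$ is *exact* if this distance is always zero.
- Its *success rate* is $\mathbb E_{y\sim D_z}[\operatorname{succ}_z(y)]$, and its *cost* is $\mathbb E_{y\sim D_z}[1/\operatorname{succ}_z(y)]$. Bounds on these quantities must hold for every sufficiently long $z$.

We call $f$ an *auxiliary-input errorless distributional one-way function* (AIEOWF) if it has no errorless inverter with inverse-polynomial success rate.

The cost is the expected number of independent runs until a preimage appears. Repeating an exact inverter of polynomial cost thus gives a perfect sampler that terminates with probability one on every image and takes expected polynomial time on $y\sim D_z$.

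Our main theorem is the following.

**Theorem 4 (AIEOWF $\Leftrightarrow$ Hardness of PAC learning).** *The following are equivalent.*

1. *$\mathsf{SIZE}[n^2]$ is not PAC learnable.*
2. *An AIEOWF exists.*
3. *For some AIF and some inverse polynomial $\varepsilon$, no exact inverter has cost at most $1+\varepsilon$.*

*Moreover, one explicit AIF is an AIEOWF whenever these statements hold.*

### 2.2. Domination, Counting and Compression

The inverter is built from the following object.

**Definition 5 (Next-bit models).** A *next-bit model* of precision $b\le\operatorname{poly}(N)$ is a deterministic polynomial-size circuit family. Given $z$ and a string of length less than $\ell$, it outputs an integer $a$ with $0<a<2^b$. We interpret $a/2^b$ as the probability that the next bit is $1$. This defines a distribution $P_z$ on $\{0,1\}^\ell$.

Both $P_z$ and its cumulative distribution function can be computed exactly in polynomial size.

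**Theorem 6.** *Fix a constant $\alpha>1$. Each statement below, asserted for every AIF $f$ and every inverse polynomial $\varepsilon$, is equivalent to PAC learnability of $\mathsf{SIZE}[n^2]$.*

- *(a) Some next-bit model satisfies $P_z(y)\ge D_z(y)/(1+\varepsilon)$ for every $y$.*
- *(b) Some next-bit model has Rényi divergence $\frac1{\alpha-1}\log\sum_yD_z(y)^\alpha P_z(y)^{1-\alpha}\le\log(1+\varepsilon)$.*
- *(c) Some deterministic polynomial-size circuit family, given $z$ and any image $y$, outputs either $\bot$ or an estimate of $|f_z^{-1}(y)|$ with relative error at most $\varepsilon$. It outputs $\bot$ with probability at most $\varepsilon$ over $y\sim D_z$.*
- *(d) Some deterministic polynomial-size encoder and decoder, both given $z$, use at most $\lceil(1+\varepsilon)2^n\rceil$ codewords and recover every string in the image of $f_z$.*

Item (d) has a by-product for generators. An adversary *breaks* $f$ if, for every long $z$, it accepts no output of $f_z$ and accepts more than half of $\{0,1\}^\ell$. An AIF with $\ell>n$ that no deterministic adversary breaks is an *auxiliary-input hitting set generator* (AIHSG).

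**Corollary 7.** *$\mathsf{SIZE}[n^2]$ is not PAC learnable iff there is an AIHSG with $\ell\ge n+2$.*

### 2.3. The Role of Non-Uniformity

Our reduction from inverters to learners is uniform. The other direction uses advice, and we do not obtain Theorem 4 for uniform algorithms. In this respect our setting differs from Theorems 5 and 10 of Nanashima (2020), and agrees with Theorem 16 there. Our proofs relativize, and relativizing proofs cannot remove the advice.

**Theorem 8.** *Relative to some oracle, $\mathsf{SIZE}[n^2]$ has a uniform polynomial-time PAC learner, while some AIF has no uniform polynomial-time errorless inverter with inverse-polynomial success rate.*

### 2.4. Related Work

**Learning and inversion.** The closest work is Nanashima (2020), which builds on Applebaum et al. (2008) and on the equivalence of learning and refutation due to Vadhan (2017). Since a learner rules out AIOWFs, it was known to give approximate sampling and counting of preimages on most images (Impagliazzo and Luby, 1989; Impagliazzo and Levin, 1990). Theorems 4 and 6 remove the errors from these consequences, and the resulting statements imply learnability in return.

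Hirahara and Nanashima (2023) obtain strong average-case learners from the absence of one-way functions. Hirahara and Nanashima (2025) and Kabanets and Kolokolova (2025) obtain inductive inference and chain rules, respectively, from algorithms for time-bounded Kolmogorov complexity. Our hypothesis is a weak learner instead. Hirahara et al. (2024) relate one-way functions to a different gap between error types, for $\mathsf{pKt}$ complexity. Goldberg et al. (2026) survey the area.

**Next-bit models.** Ben-David et al. (1992) showed that one-way functions yield samplable distributions that no efficiently computable distribution dominates. Theorem 6(a) gives the exact condition for domination in the non-uniform, auxiliary-input setting. Approximation in Kullback–Leibler divergence, the limit $\alpha\to1$ of item (b), is governed by next-bit pseudoentropy and hence by ordinary one-way functions (Vadhan and Zheng, 2012; see also Arnon et al., 2026). Every fixed order above one characterizes worst-case learning.

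**Borrowed techniques.** Our tree of keys adapts Goldreich et al. (1986). Lemma 9 is a form of the duality of Vadhan and Zheng (2012). The extraction step follows Håstad et al. (1999) and Haitner et al. (2013). Minimax followed by sampling is used for computational entropy by Barak et al. (2003), and for non-uniform learning by Oliveira and Santhanam (2017). Making a sampler exact by rejection follows Jerrum et al. (1986). We prove the versions that we need.

## 3. Discussion and Future Direction

Theorem 4 restates the problem of basing AIOWFs on hardness of learning. Against circuits, that implication holds precisely if inverters for all AIFs imply errorless inverters for all AIFs, both with inverse-polynomial success rate. The theorem also amplifies errorless inversion. If every AIF can be inverted rarely and within distance $1/2$, then every AIF can be inverted almost always and exactly.

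There is also a Bayesian interpretation. Let $z$ consist of a TSC and a list of examples, and let $f_z$ map the seed of the TSC to the resulting labels. An exact inverter then samples the posterior distribution of the target. So a weak improper learner for circuits gives exact posterior sampling for every prior presented as a circuit, in expected polynomial time over labels drawn from that prior.

Two questions remain. Can a non-relativizing argument make Theorem 4 uniform? Does $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ imply that an AIEOWF exists? By Theorem 4, the second is the question of basing hardness of improper learning on that assumption.

## 4. Proof Techniques and Sketches

The passage from learning to inversion has three steps. Complete proofs of Theorems 4, 6 and 8 are in Appendices A, B and C.

**Step 1: One bit of stretch, with arbitrary seeds.** We show that a learner distinguishes the output of any stretching circuit from random, under any joint distribution of seed and auxiliary input. Such a generator cannot simply be iterated, because its output need not resemble a seed. We instead use each output to encrypt a fresh seed, and place the ciphertexts in the examples. A tree of ciphertexts lets one small target determine more hidden labels than the learner has samples.

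**Step 2: One model for all outputs.** Fix any distribution on pairs $(z,x)$. If the output bits could not be predicted with total logarithmic loss close to $n$, we could extract more pseudorandom bits than there are seed bits. This contradicts Step 1. Since the distribution was arbitrary, minimax gives one model with loss at most $n+\varepsilon$ on every output.

**Step 3: Rejection.** We apply Step 2 to the map $x\mapsto f_z(x)\circ x$. Given $y$, the model proposes every preimage with probability at least a known number that depends only on $z$ and $y$. Discarding the excess probability makes all preimages equally likely.

For the converse, we invert a function that usually outputs random labels and occasionally outputs the labels of a small circuit. On a realizable labeling, almost all preimages are of the second kind. If an errorless inverter keeps returning the first kind, it therefore refutes the labeling, and refutation gives learning.

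## Appendix A. Exact Inversion and PAC Learnability

### A.1. Preliminaries

We use two standard facts.

**Fact 1 (Minimax; Sion, 1958).** Let $\Phi$ be a nonempty compact convex subset of a Euclidean space, let $X$ be finite, and let $\mathcal L(\varphi,x)$ be continuous and convex in $\varphi$. Then
$$\min_\varphi\max_x\mathcal L(\varphi,x)=\max_\mu\min_\varphi\mathbb E_{x\sim\mu}\mathcal L(\varphi,x),$$
where $\mu$ ranges over distributions on $X$.

**Fact 2 (Hoeffding).** The average of $u$ independent variables in $[-1,1]$ differs from its mean by more than $\zeta$ with probability at most $2e^{-u\zeta^2/2}$.

For $a\in\mathbb R$ and a bit $\beta$, define
$$\rho(a)=\frac{2^a}{1+2^a},\qquad \lambda(a,\beta)=\log(1+2^a)-a\beta .$$
Thus $\lambda(a,1)=-\log\rho(a)$ and $\lambda(a,0)=-\log(1-\rho(a))$. The derivative of $\lambda$ in $a$ is $\rho(a)-\beta$. So $\lambda$ is nonnegative, and it is convex and $1$-Lipschitz in $a$.

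For a finite set $\mathcal T$ of Boolean functions on a finite set $\Omega$, and for $\eta>0$, let
$$\Phi(\mathcal T,\eta)=\Big\{\sum_{T\in\mathcal T}v_TT:\ \|v\|_1\le1/\eta\Big\}.$$

**Lemma 9.** *For every random pair $(W,B)\in\Omega\times\{0,1\}$ there is $\varphi\in\Phi(\mathcal T,\eta)$ such that a bit $B'$ with $\Pr[B'=1\mid W]=\rho(\varphi(W))$ satisfies:*

1. *$|\mathbb E[T(W)(B-B')]|\le\eta$ for all $T\in\mathcal T$;*
2. *$H(B'\mid W)\ge\mathbb E\,\lambda(\varphi(W),B)$.*

**Proof.** Write $\varphi_v=\sum_Tv_TT$, and minimize
$$Q(v)=\mathbb E\,\lambda(\varphi_v(W),B)+\eta\|v\|_1$$
over all $v\in\mathbb R^{\mathcal T}$. Since $Q(0)=1$ and $\lambda\ge0$, a minimizer $v$ exists and has $\|v\|_1\le1/\eta$. Put $\varphi=\varphi_v$.

The partial derivative of the first term in $v_T$ is $\mathbb E[T(W)(B'-B)]$. If its absolute value exceeded $\eta$, a small change of $v_T$ would decrease $Q$. This proves item 1.

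The function $u\mapsto Q(uv)$ is differentiable for $u>0$ and is minimized at $u=1$. Hence $\mathbb E[\varphi(W)(B-B')]=\eta\|v\|_1$. Since $H(B'\mid W)=\mathbb E\,\lambda(\varphi(W),B')$, we get
$$H(B'\mid W)-\mathbb E\,\lambda(\varphi(W),B)=\mathbb E[\varphi(W)(B-B')]\ge0.\qquad\blacksquare$$

**Lemma 10.** *Let $(\mathbf W,\mathbf B')$ consist of $t$ independent copies of $(W,B')$, where $B'$ is a bit and $H(B'\mid W)=h$. Let $\delta>0$ and $k=\max\{0,\lfloor t(h-2\delta)\rfloor\}$. Let $R$ be an independent uniform $k\times t$ matrix over $\mathbb F_2$. Then $(\mathbf W,R,R\mathbf B')$ is within statistical distance $e^{-t\delta^2/6}+2^{-t\delta/2}$ of $(\mathbf W,R,U_k)$.*

**Proof.** The case $k=0$ is trivial. Let $X=-\log\Pr[B'\mid W]$, evaluated at the sampled pair. Then $X\ge0$ and $\mathbb EX=h$. Also $\mathbb EX^2\le3$, because $p\log^2(1/p)\le3/2$ on $(0,1]$. Therefore $\mathbb Ee^{-uX}\le e^{-uh+3u^2/2}$ for $u\ge0$. Markov's inequality with $u=\delta/3$ shows that, except with probability $e^{-t\delta^2/6}$,
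$$\Pr[\mathbf B'\mid\mathbf W]\le2^{-t(h-\delta)}.$$

Fix $\mathbf W$. Let $q$ be the conditional distribution of $\mathbf B'$ restricted to the points that satisfy this bound, without renormalizing. Let $\pi$ be its mass and $Rq$ its image under $R$. Distinct vectors collide under $R$ with probability $2^{-k}$, so
$$\mathbb E_R\|Rq-\pi U_k\|_2^2\le\|q\|_2^2\le2^{-t(h-\delta)}.$$
By Cauchy–Schwarz, $\mathbb E_R\|Rq-\pi U_k\|_1\le2^{-t\delta/2}$. The omitted points add at most $1-\pi$ to the statistical distance. Averaging over $\mathbf W$ finishes the proof. ∎

### A.2. Breaking One Bit of Stretch

**Lemma 11.** *Suppose that $\mathsf{SIZE}[n^2]$ is PAC learnable. There is a constant $c$ such that the following holds for all large integers $\sigma$. Let $G:\{0,1\}^a\times\{0,1\}^k\to\{0,1\}^{k+1}$ be a circuit of size at most $\sigma$, with $a\le\sigma$ and $1\le k\le\sigma$. Let $(w,s)$ have any distribution $\nu$. Then some deterministic circuit of size at most $\sigma^c$ distinguishes $(w,G(w,s))$ from $(w,U_{k+1})$ with advantage at least $\sigma^{-c}$.*

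**Proof.** *Encryption.* Given a key $K\in\{0,1\}^k$ and a message $M\in\{0,1\}^{2k}$, draw $(w_i,s_i)\sim\nu$ independently for $i=1,\dots,2k$. Put $p_0=K$, and write $G(w_i,s_i)=p_i\circ q_i$, where $q_i$ is a single bit. Define
$$\operatorname{Enc}(K,M)=\big(w_i,\ s_i\oplus p_{i-1},\ M_i\oplus q_i\big)_{i=1}^{2k}.$$
Given $K$, one recovers $s_1,p_1,M_1,s_2,\dots$ in turn, using $2k$ evaluations of $G$. A *dummy* ciphertext has the same distribution of the $w_i$, and independent uniform bits in all other fields.

*Claim.* Fix $M$. If a circuit of size $S_0$ distinguishes $\operatorname{Enc}(U_k,M)$ from a dummy with advantage $\zeta$, then a circuit of size $S_0+O(\sigma)$ distinguishes $(w,G(w,s))$ from $(w,U_{k+1})$ with advantage at least $\zeta/(2k)$.

To prove the claim, let hybrid $i$ replace $p_j\circ q_j$ by fresh uniform strings for $1\le j\le i$. Hybrid $0$ is the encryption and hybrid $2k$ is a dummy. So some hybrids $i-1$ and $i$ are distinguished with advantage at least $\zeta/(2k)$.

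In both of them, $p_{i-1}$ is an independent uniform string that occurs only in the field $s_i\oplus p_{i-1}$. That field is therefore uniform and independent of the others, and can be generated without $s_i$. Hence one procedure produces hybrid $i-1$ or hybrid $i$ from $(w_i,p_i\circ q_i)$, according to whether $p_i\circ q_i$ is $G(w_i,s_i)$ or uniform. Fix its remaining randomness so as to preserve the advantage. Each ciphertext bit is then a constant, an input bit or a negated input bit. This proves the claim.

*The learning instance.* Put $r=\sigma^4$, and let $L,m,\gamma$ be the learner and its parameters at length $r$. Let $d=\lceil\log(2m/\gamma)\rceil$. Then $d=O(\log\sigma)$, so $d\le\sigma$ for large $\sigma$.

Give each node $v\in\{0,1\}^{\le d}$ of a binary tree an independent uniform key $K_v$. Give each leaf an independent uniform bit $\beta_v$. With independent encryption randomness, set
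$$C_v=\begin{cases}\operatorname{Enc}(K_v,K_{v0}\circ K_{v1})&\text{if }|v|<d,\\ \operatorname{Enc}(K_v,\beta_v\circ0^{2k-1})&\text{if }|v|=d.\end{cases}$$
The example $e_v$ of a leaf $v$ lists $v$ and the $d+1$ ciphertexts on its path. Its length is $O(\sigma^3)$, and we pad it to length $r$. A circuit containing the root key computes $\beta_v$ from $e_v$ by decrypting along the path. Its size is $r+O(\sigma^3)\le r^2$.

Draw independent uniform leaves $v_1,\dots,v_m,v^*$. Run $L$ on the pairs $(e_{v_i},\beta_{v_i})$ and the challenge $e_{v^*}$. For every fixed tree this is a valid learning instance, so $L$ outputs $\beta_{v^*}$ with probability at least $1/2+\gamma$. If all ciphertexts are replaced by independent dummies, the examples carry no information about the bits $\beta_v$. The probability is then at most $1/2+m2^{-d}\le1/2+\gamma/2$.

Make these replacements one at a time, parents before children. There are fewer than $2^{d+1}\le8m/\gamma$ nodes. So the replacement at some node $v$ changes the probability by at least $\gamma^2/(16m)$. At that point the parent of $v$, if there is one, holds a dummy. Thus $K_v$ is used only as the key of $C_v$.

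Fix all randomness other than $K_v$ and the coins used to generate $C_v$, preserving the advantage. This fixes the message at $v$, the other ciphertexts, the labels, the sampled leaves and the coins of $L$. What remains is a circuit of size $|L|+O(1)$ that distinguishes an encryption of a fixed message from a dummy. The claim gives a distinguisher for $G$ of size $|L|+O(\sigma)$ and advantage at least $\gamma^2/(32mk)$. The size and the inverse advantage are bounded by a polynomial in $\sigma$ that depends only on the learner. ∎

### A.3. One Model for All Outputs

**Lemma 12.** *Suppose that $\mathsf{SIZE}[n^2]$ is PAC learnable. For every AIF $g=\{g_z:\{0,1\}^n\to\{0,1\}^\ell\}$ and every inverse polynomial $\varepsilon$, there is a next-bit model such that*
$$P_z(g_z(x))\ge\frac{2^{-n}}{1+\varepsilon}\qquad\text{for all long }z\text{ and all }x .$$

**Proof.** *Parameters.* Fix a large $N$. Put $\delta=\varepsilon/(8\ell)$ and $t=\lceil N/\delta^2\rceil$.

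For any integers $0\le k_1,\dots,k_\ell\le t$ with $\sum_jk_j\ge tn+1$, define a generator $G$ as follows. Its seed is $s=(x^1,\dots,x^t)$. Its auxiliary input is $w=(z^1,\dots,z^t,R_1,\dots,R_\ell)$, where $R_j$ is a $k_j\times t$ matrix over $\mathbb F_2$. Let $\mathbf y_j\in\{0,1\}^t$ list the $j$th bits of $g_{z^1}(x^1),\dots,g_{z^t}(x^t)$. The output of $G$ is the first $tn+1$ bits of
$$R_1\mathbf y_1\circ\cdots\circ R_\ell\mathbf y_\ell. \tag{1}$$

One polynomial $\sigma=\sigma(N)\ge N$ bounds the size and input length of all these generators. Take $c$ from Lemma 11 and put $\eta=\sigma^{-c}/(4t\ell)$. Choose $S=\sigma^c+O(N+\ell t^2)$ large enough to compute $\ell$ matrix-vector products of the above dimensions and then run a circuit of size $\sigma^c$.

Let $\mathcal T_j$ be the set of Boolean functions on $\{0,1\}^{N+j-1}$ with circuits of size at most $S$. Let $\Phi=\prod_{j=1}^\ell\Phi(\mathcal T_j,\eta)$. For $\varphi\in\Phi$ and $y=g_z(x)$, define
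$$\mathcal L(\varphi;z,x)=\sum_{j=1}^\ell\lambda\big(\varphi_j(z,y_{<j}),y_j\big).$$
All these choices are made before the distribution $\mu$ considered next.

*Small loss under each distribution.* Let $(z,x)\sim\mu$ be arbitrary, and put $y=g_z(x)$. Apply Lemma 9 to $W_j=(z,y_{<j})$ and $B_j=y_j$, obtaining $\varphi_j$ and $B'_j$. With $h_j=H(B'_j\mid W_j)\le1$, we have $\mathbb E_\mu\mathcal L(\varphi;z,x)\le\sum_jh_j$. We claim that
$$\sum_jh_j\le n+\varepsilon/2. \tag{2}$$

Suppose not, and take $k_j=\max\{0,\lfloor t(h_j-2\delta)\rfloor\}$. Since $t\varepsilon/4\ge16\ell^2$,
$$\sum_jk_j\ge t\big(n+\varepsilon/2-2\delta\ell\big)-\ell=tn+t\varepsilon/4-\ell\ge tn+1 .$$
Draw the pairs $(z^i,x^i)$ independently from $\mu$, and draw the matrices uniformly. Lemma 11 gives a circuit $A$ of size at most $\sigma^c$ that, given $w$, distinguishes (1) from uniform with advantage at least $\sigma^{-c}$. It ignores the bits of (1) after position $tn+1$.

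Let hybrid $j$ keep the first $j$ blocks of (1) and make the rest uniform. For some $j$, the circuit $A$ distinguishes hybrids $j$ and $j-1$ with advantage at least $\sigma^{-c}/\ell$. Hybrid $j$ is computed from $t$ independent copies of $(W_j,B_j)$, the matrices, and independent uniform bits.

Replace $B_j$ by $B'_j$ in these copies, one copy at a time. For a single replacement, fix the other copies, the matrices and the uniform bits. The output of $A$ becomes a function $A'(W_j,\beta)$ with $A'(\cdot,0),A'(\cdot,1)\in\mathcal T_j$. We have
$$A'(W_j,B_j)-A'(W_j,B'_j)=\big(A'(W_j,1)-A'(W_j,0)\big)(B_j-B'_j).$$
By Lemma 9, the replacement changes the acceptance probability by at most $2\eta$.

After all $t$ replacements, Lemma 10 puts the resulting distribution within $e^{-N/6}+2^{-N/2}$ of hybrid $j-1$. Therefore
$$\frac{\sigma^{-c}}\ell\le2t\eta+e^{-N/6}+2^{-N/2}=\frac{\sigma^{-c}}{2\ell}+2^{-\Omega(N)}.$$
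This is false once $N$ exceeds a threshold that does not depend on $\mu$. This proves (2).

*Small loss at every point.* The set $\Phi$ is compact and convex, and $\mathcal L$ is continuous and convex in $\varphi$. By (2) and Fact 1, one $\varphi\in\Phi$ satisfies
$$\mathcal L(\varphi;z,x)\le n+\varepsilon/2\qquad\text{for all }z\in\{0,1\}^N,\ x\in\{0,1\}^n .$$

*Implementation.* The function $\eta\varphi_j$ is a convex combination of $0$ and the functions $\pm T$ for $T\in\mathcal T_j$. Sample $u=O\big((N+\ell)/(\eta\delta)^2\big)$ functions from this combination, and let $\tilde\varphi_j$ be their average divided by $\eta$. By Fact 2 and a union bound over at most $2^{N+\ell}$ inputs, some sample gives $|\tilde\varphi_j-\varphi_j|\le\delta$ everywhere. Fix such a sample. The loss at position $j$ increases by at most $\delta$.

Since $|\tilde\varphi_j|\le1/\eta$, both $\rho(\tilde\varphi_j)$ and $1-\rho(\tilde\varphi_j)$ are at least $2^{-1/\eta-1}$. Round $\rho(\tilde\varphi_j)$ to the nearest multiple of $2^{-b}$, where $b=\lceil1/\eta+2+\log(1/\delta)\rceil$. Each of the two probabilities keeps at least a fraction $1-\delta/2\ge2^{-\delta}$ of its value. So both stay positive, and the loss increases by at most another $\delta$.

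The function $\tilde\varphi_j$ takes at most $2u+1$ values, so the rounded probabilities fit in a polynomial-size table. We have obtained a next-bit model with
$$-\log P_z(g_z(x))\le n+\varepsilon/2+2\delta\ell\le n+\varepsilon .$$
The lemma follows because $2^\varepsilon\le1+\varepsilon$ for $0\le\varepsilon\le1$. ∎

### A.4. From Refutation to Learning

For large $r$, circuits with $r$ inputs and size at most $r^2$ have descriptions of length $\kappa=r^3$. Let $F_\pi$ be the circuit described by $\pi\in\{0,1\}^\kappa$. Invalid descriptions denote the constant zero.

For a constant integer $\tau\ge3$, put $m=\tau\kappa$ and define the *label map*
$$\Lambda_z(\pi)=F_\pi(e_1)\circ\cdots\circ F_\pi(e_m),\qquad z=e_1\circ\cdots\circ e_m,\quad e_i\in\{0,1\}^r .$$
For other lengths of $z$, use the largest $r$ with $\tau r^4\le|z|$ and ignore the remaining bits. With any convention at the finitely many small lengths, this is an AIF. We call $y\in\{0,1\}^m$ *realizable* if it lies in the image of $\Lambda_z$.

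The next lemma is the hybrid argument of Yao (1982), as used by Vadhan (2017).

**Lemma 13.** *Suppose that a polynomial-size randomized test $R$ and an inverse polynomial $\zeta$ satisfy*
$$\Pr[R(z,U_m)=1]-\Pr[R(z,y)=1]\ge\zeta$$
*for every long $z$ and every realizable $y$. Then $\mathsf{SIZE}[n^2]$ is PAC learnable.*

**Proof.** The learner chooses $i\in\{1,\dots,m\}$ uniformly. It forms $z$ with the challenge in position $i$ and training examples elsewhere. It forms $y$ with true labels before position $i$ and uniform bits from position $i$ on. It predicts $y_i$ if $R(z,y)=0$, and $1-y_i$ otherwise.

Let $q_i$ be the acceptance probability when the first $i$ labels are true and the rest are uniform. Given $i$, the test accepts with probability $q_i$ if $y_i$ is correct, and with probability $2q_{i-1}-q_i$ if it is wrong. So the prediction is correct with probability $1/2+q_{i-1}-q_i$. The average over $i$ is $1/2+(q_0-q_m)/m\ge1/2+\zeta/m$. ∎

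### A.5. Proof of Theorem 4

**(3 ⇒ 1).** We prove the contrapositive. Assume learnability, and fix $f$ and $\varepsilon$. Apply Lemma 12 to $g_z(x)=f_z(x)\circ x$. Write $P_z(y)$ for the model's probability of the $\ell$-bit prefix $y$, and $P_z(x\mid y)$ for its probability of the continuation $x$. With $\theta=2^{-n}/(1+\varepsilon)$,
$$P_z(y)\,P_z(x\mid y)\ge\theta\qquad\text{whenever }f_z(x)=y. \tag{3}$$

> **Algorithm $I(z,y)$**
>
> 1. Compute $J=\lceil\theta\,2^{bn}/P_z(y)\rceil$.
> 2. For $i=1,\dots,n$, let $a_i$ be the model's output on the prefix $y\circ x_{<i}$, and draw $u_i$ uniformly from $\{0,\dots,2^b-1\}$. If $u_i<a_i$, set $(x_i,M_i,v_i)=(1,a_i,u_i)$. Otherwise set $(x_i,M_i,v_i)=(0,2^b-a_i,u_i-a_i)$.
> 3. Compute $V=\sum_{i=1}^nv_i\prod_{j<i}M_j$.
> 4. Return $x$ if $f_z(x)=y$ and $V<J$. Otherwise return $\bot$.

The algorithm uses $bn$ fair coins and exact arithmetic on integers of polynomial length. It therefore has polynomial size.

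Fix a preimage $x$ of $y$. The numbers $M_i$ are determined by $z,y,x$. The coin sequences that propose $x$ correspond bijectively to the tuples $(v_i)$ with $0\le v_i<M_i$. By mixed-radix notation, $V$ maps these tuples bijectively onto $\{0,\dots,M-1\}$, where
$$M=\prod_iM_i=2^{bn}P_z(x\mid y).$$
By (3), the integer $M$ is at least $\theta2^{bn}/P_z(y)$, and hence at least $J$. So exactly $J$ coin sequences return $x$. Since $J$ does not depend on $x$, the inverter is exact. Moreover,
$$\operatorname{succ}_z(y)=|f_z^{-1}(y)|\,J\,2^{-bn}\ge\frac{D_z(y)}{(1+\varepsilon)P_z(y)}. \tag{4}$$
Summing over the image of $f_z$, the cost is
$$\sum_y\frac{D_z(y)}{\operatorname{succ}_z(y)}\le(1+\varepsilon)\sum_yP_z(y)\le1+\varepsilon .$$

**(2 ⇒ 3).** An exact inverter is errorless. If its cost is at most $2$, then its success rate is at least $1/2$ by Jensen's inequality. So an AIEOWF satisfies statement 3 with $\varepsilon=1$.

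**(1 ⇒ 2).** Take the label map with $m=3\kappa$. For $a,\pi\in\{0,1\}^\kappa$ and $u\in\{0,1\}^m$, define
$$f^*_z(a,\pi,u)=\begin{cases}\Lambda_z(\pi)&\text{if }a=0^\kappa,\\ u&\text{otherwise.}\end{cases}$$
Call a preimage *trivial* if $a\ne0^\kappa$. The definition gives three properties.

- (i) Every $y$ has $(2^\kappa-1)2^\kappa\le2^{2\kappa}$ trivial preimages.
- (ii) A realizable $y$ has at least $2^{3\kappa}$ nontrivial preimages. Any other $y$ has none.
- (iii) The output distribution is within $2^{-\kappa}$ of $U_m$, and at most a $2^{-2\kappa}$ fraction of all strings is realizable.

Suppose that $f^*$ has an errorless inverter with success rate at least an inverse polynomial $\delta$. The test $R(z,y)$ runs it independently $\lceil4\kappa/\delta\rceil$ times. It accepts if at least $\kappa$ runs return a preimage and the first $\kappa$ of these preimages are all trivial.

Let $y$ be realizable. By (i) and (ii), a uniform preimage is trivial with probability at most $2^{-\kappa}$. A successful run therefore returns a trivial preimage with probability at most $1/2+2^{-\kappa}\le3/4$. Conditioned on which runs succeed, their outputs are independent. So $R$ accepts with probability at most $(3/4)^\kappa$.

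Now let $y$ be uniform. By (iii), $\mathbb E[\operatorname{succ}_z(y)]\ge\delta-2^{-\kappa}$. Hence, with probability at least $\delta/2-2^{1-\kappa}$, the string $y$ is not realizable and has $\operatorname{succ}_z(y)\ge\delta/2$. For such a $y$, all preimages are trivial, and the expected number of runs needed for $\kappa$ successes is at most $2\kappa/\delta$. By Markov's inequality, $R$ accepts it with probability at least $1/2$.

The gap between the two cases is at least $\delta/4-2^{-\kappa}-(3/4)^\kappa$, which exceeds $\delta/8$ for large $r$. Lemma 13 gives a learner. Thus hardness of learning makes the explicit function $f^*$ an AIEOWF. This also proves the last sentence of the theorem. ∎

## Appendix B. Domination, Counting and Compression

### B.1. Proof of Theorem 6

**From learnability.** We use the model and the inverter of Appendix A.5.

(a) Sum (3) over the preimages of $y$. Since $\sum_xP_z(x\mid y)\le1$, this gives $P_z(y)\ge D_z(y)/(1+\varepsilon)$. The first $\ell$ positions of the model form the required model.

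(b) By (a), $\sum_yD_z(y)\big(D_z(y)/P_z(y)\big)^{\alpha-1}\le(1+\varepsilon)^{\alpha-1}$.

(c) By Fact 2 and a union bound, there is a fixed list of $O((N+\ell)/\varepsilon^2)$ coin sequences on which the empirical success $\hat s$ of $I(z,y)$ is within $\varepsilon/12$ of $\operatorname{succ}_z(y)$, for all $z$ and $y$. Output $\bot$ if $\hat s<1/3$, and output $\hat s\,2^{bn}/J$ otherwise.

In the second case $\operatorname{succ}_z(y)\ge1/4$, so the equality in (4) shows that the relative error is at most $\varepsilon/3$. In the first case $\operatorname{succ}_z(y)<1/2$. The variable $1/\operatorname{succ}_z(y)-1$ is nonnegative and has mean at most $\varepsilon$ under $D_z$. By Markov's inequality, the first case has probability at most $\varepsilon$.

(d) Put $M=\lceil(1+\varepsilon)2^n\rceil$. Partition $[0,1)$ into intervals $[Q_z(y),Q_z(y)+P_z(y))$, where $Q_z(y)=\sum_{y'<y}P_z(y')$ in lexicographic order. By (a), the interval of an image $y$ has length at least $1/M$. It therefore contains $i/M$ for $i=\lceil MQ_z(y)\rceil$, and in particular $0\le i<M$. Encode $y$ by $i$. For strings outside the image, cap $i$ at $M-1$. To decode, find the interval containing $i/M$ one bit at a time. Both procedures use $\ell$ evaluations of the model and exact arithmetic.

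**To learnability.** Take $\varepsilon=1/2$. Since (a) implies (b), it suffices to treat (b), (c) and (d). In each case we give a test that accepts no realizable string and accepts $U_m$ with constant probability. Lemma 13 then applies.

(b) Use the label map with $\tau\ge\alpha/(\alpha-1)+1$. A realizable $y$ has $D_z(y)\ge2^{-\kappa}$. Each term of the sum in (b) is at most $2^{\alpha-1}$, so
$$P_z(y)\ge\tfrac12D_z(y)^{\alpha/(\alpha-1)}\ge2^{-(\tau-1)\kappa-1}\ge2^{1-m}.$$
Accept when $P_z(y)<2^{1-m}$. At most $2^{m-1}$ strings are rejected.

(c) Use $f^*$, and accept when the counter returns a number below $2^{3\kappa-1}$. By (ii), this never happens on a realizable string. By (i) and (ii), it happens on every other string on which the counter answers. By (iii), a uniform string is accepted with probability at least $1/2-2^{1-\kappa}$.

(d) Use the label map with $\tau=3$. Accept when encoding and then decoding $y$ does not return $y$. At most $2^{\kappa+1}$ of the $2^{3\kappa}$ strings are rejected. ∎

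### B.2. Proof of Corollary 7

Assume learnability, and let $f$ have $\ell\ge n+2$. Apply Theorem 6(d) with $\varepsilon=1/2$, and accept the strings that encoding and decoding fail to recover. No output of $f_z$ is accepted, and at most $\frac32\cdot2^n<2^{\ell-1}$ strings are rejected. So $f$ is broken. Conversely, an adversary that breaks the label map gives a learner by Lemma 13. ∎

## Appendix C. An Oracle for the Uniform Model

**Proof of Theorem 8.** The oracle consists of TQBF and bitwise access to functions $H_N:\{0,1\}^N\to\{0,1\}^{3N}$. Each $H_N$ will be nonzero on at most one point. An oracle gate contributes its fan-in to the size of a circuit.

*Learning.* A circuit of size $r^2$ queries $H_N$ only for $N\le r^2$. Hardwiring the nonzero points and their values turns it into a circuit of fixed polynomial size whose only oracle is TQBF. Given labeled examples, a consistent circuit of this kind can be found in polynomial space, and hence in polynomial time with the oracle.

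By Occam's razor (Blumer et al., 1987), a consistent hypothesis from a class of size $2^K$, found from $O(K)$ examples, has error at most $1/10$ with probability at least $9/10$. This gives a uniform learner for every choice of the $H_N$.

*Inversion.* For $|z|=|a|=|x|=N$ and $|u|=3N$, let $f_z(a,x,u)$ be $H_N(x)$ if $a=0^N$, and $u$ otherwise.

Start with every $H_N$ identically zero. Enumerate the pairs $(I,c)$ of a clocked probabilistic polynomial-time oracle machine and a positive integer, listing each pair infinitely often. At the stage for $(I,c)$, choose a sufficiently large $N$ above all lengths frozen so far. Put $z=0^N$, and let $T$ bound the running time of $I(z,y)$ for $|y|=3N$.

If $I(z,y)$ can return a non-preimage other than $\bot$ for some $y$, or if the success rate at $z$ is below $N^{-c}$, make no change.

Otherwise, since $D_z(0^{3N})\le2^{1-N}$, some $y^*\ne0^{3N}$ has $\operatorname{succ}_z(y^*)\ge N^{-c}/2$. All current preimages of $y^*$ have $a\ne0^N$. Choose $x^*$ such that $I(z,y^*)$ queries $H_N(x^*)$ with probability at most $T2^{-N}$, and set $H_N(x^*)=y^*$.

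This changes the distribution of $I(z,y^*)$ by at most $T2^{-N}$ in statistical distance. For large $N$, its output conditioned on not being $\bot$ still has $a\ne0^N$ with probability at least $3/4$. But $y^*$ now has $2^{3N}$ preimages with $a=0^N$ and at most $2^{2N}$ others. The distance from uniform is at least $3/4-2^{-N}>1/2$, so $I$ is not errorless at length $N$.

In either case, freeze all lengths up to $\max\{N,T\}$, so that later stages preserve the outcome. Every pair $(I,c)$ then fails at infinitely many lengths. ∎
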